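# Bandits with Expert Advice and the Price of Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master algorithm is advised by $n$ experts on which of $K$ arms to pull, and sees only the loss of the arm it pulls. The adversary reacts to past pulls, and the master is compared with the expert that turns out to be best. We find the minimax regret of this game, including its leading constant, for all $2\le K\le n$ as $n$ grows. If the best expert has loss at most $k\gg K\ln n$, the optimal expected loss is
$$k+(1+o(1))\sqrt{2(K-1)k}\,\Big(\sqrt{\ln n}+\sqrt{\ln(n/K)}\Big).$$
In a game of $T$ trials the regret is the second term with $T/4$ in place of $k$. For fixed $K$ this is twice what the master can guarantee against an expert chosen in advance. The optimal adversary uses hidden counters that show the master nothing but independent coin flips.

## 1 Introduction

In the expert setting a master algorithm combines the advice of $n$ experts over a sequence of trials and tries to lose little more than the best of them. When all losses are revealed, this game is understood precisely. Exponential weights attain the optimal leading constant [CBFH+97]. Abernethy, Langford and Warmuth [ALW06] went further for the *$k$-mistake rule*, which requires some expert to finish with loss at most $k$. They let experts split into continuous parts and solved the resulting game exactly.

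They also asked whether splitting experts helps in other problems where exponential weights are used, among them the multi-armed bandit. There each expert recommends one of $K$ arms, and the master learns only the loss of its own arm. Abernethy and Warmuth [AW09] later posed the minimax bandit game under the $k$-mistake rule as an open problem. The case $n=K$, $k=0$ is treated in [NHW19].

With bandit feedback it matters when the good expert is chosen. Most results concern an expert fixed before the game (the *pseudo-regret*). Exp4 achieves $O(\sqrt{KT\ln n})$ in $T$ trials [ACBFS02]. Kale [Kal14] replaced $\ln n$ by $\ln(n/K)$ when $n$ is well above $K$, and Chase, Ito and Mehalel [CIM25] proved a matching lower bound. Bounds in terms of the expert's loss appear in [ABL18], and for $n=K$ in [Zha26].

The $k$-mistake rule demands no such commitment. The adversary may watch the master's random pulls and let them decide which expert ends up best. For this regret in hindsight, upper bounds of order $\sqrt{KT\ln n}$ are known [AB10, BLL+11, Neu15]. They are proved by paying once for learning from estimated losses and once more for the error of the estimates. It is natural to suspect that the second payment is an artifact of the analysis.

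In this paper we show that the adversary can collect both payments in full, in the same trials. The first is proportional to $\sqrt{\ln(n/K)}$, the second to $\sqrt{\ln n}$, and the minimax regret is their sum. The main tool is an adversary under which the true advantage of an arm is, on average, twice what the master's observations indicate, although those observations are exactly independent coin flips. Splitting the experts evenly among the arms turns this into regret. The matching master charges its regret to two separate information budgets.

*Summary of paper:* Section 2 defines the game and states its value. Section 3 gives the adversary and Section 4 the master. Section 5 lists open problems. The passage from continuous to discrete experts is in the appendix.

## 2 The Bandit Game

There are $n$ experts and $K$ arms, with $2\le K\le n$. In each trial the adversary chooses an arm $b_i$ as the advice of each expert $i$, and a loss vector $z\in\{0,1\}^K$. The master sees the advice, draws an arm $a$, and observes and suffers $z_a$. Expert $i$ suffers $z_{b_i}$. The adversary knows the master's earlier pulls but not the current one. The master's *view* consists of the advice, pulls and losses it has seen so far.

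### 2.1 The Value of the Game

Let $L_M$ and $L_i$ be the total losses of the master and of expert $i$. We write $R(n,K,T)$ for the minimax value of $\mathbb E[L_M-\min_iL_i]$ over $T$ trials. We write $\ell(n,K,k)$ for the supremum over $T$ of the minimax value of $\mathbb E L_M$ when the adversary must ensure $\min_iL_i\le k$ on every play. Put
$$\Phi:=\sqrt{2(K-1)}\,\Big(\sqrt{\ln n}+\sqrt{\ln(n/K)}\Big).$$

**Theorem 1.** *Let $n\to\infty$, with $K\in\{2,\dots,n\}$ varying arbitrarily.*

(a) *If $k/(K\ln n)\to\infty$, then $\ell(n,K,k)=k+(1+o(1))\,\Phi\sqrt k$.*

(b) *If $T/(K\ln n)\to\infty$, then $R(n,K,T)=(1+o(1))\,\Phi\sqrt{T/4}$.*

In particular, $R\sim\sqrt{2(K-1)T\ln n}$ whenever $K=n^{o(1)}$. The pseudo-regret is at most half of this (Section 4.3). The two inequalities in the theorem are proved in Sections 3.4 and 4.3.

## 3 An Optimal Adversarial Strategy

### 3.1 Hidden Counters

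Fix integers $d\ge2$ and $M\ge2d$, and a number $\rho\in[0,1]$. We describe a loss $z$ by the *gain* $y=1-dz$. A *coin* is a gain that equals $1-d$ with probability $1/d$ and $1$ otherwise. It has mean $0$ and variance $d-1$.

Each arm has a hidden state, consisting of a flag $f\in\{-1,1\}$ and a counter $c\in\{1,\dots,M\}$. Initially $f$ has mean $\rho$, $c$ is uniform, and the two are independent. An arm with $f=1$ is *forced* to have gain $1-d$ if $c=1$, and to have gain $1$ if $c\ge M-d+2$. The gain of any other arm is a fresh coin $\xi$.

The state changes only when an arm with $f=1$ is pulled. Its counter then moves as follows.

- If the arm is not forced, it moves to $c-\xi$.
- If $c=1$, it moves to a uniform element of $\{1,\dots,d\}$.
- If $c\ge M-d+2$, then with probability $1-1/d$ it moves to a uniform element of $\{c-1,c\}$. Otherwise it moves to $M-d+1$ or $M$, with the probabilities that give mean $c-\frac12$.

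For example, take $d=2$, $M=4$ and $f=1$, and suppose the master sees gain $1$. The counter was then at $2$, $3$ or $4$ with probabilities $\frac14,\frac14,\frac12$. From there it moves to $1$, to $2$, or to a uniform element of $\{3,4\}$, respectively. So it is uniform again.

This invariance is in the spirit of Burke's output theorem [Bur56], and the martingale $H$ used below resembles Pitman's transform [Pit75].

> **Algorithm 1** `HiddenCounters`, with further parameters $C,h,m,L$.
>
> Form $C$ disjoint *groups*, each with $h$ arms and $m$ experts. In each trial, draw one coin per group and use it for all unforced arms of that group.
>
> Each group divides time into its own *blocks*. A block ends after $CL$ trials, after $L$ pulls of the group, or with the game, whichever comes first. At the start of a block the arms of the group get fresh independent states. Each expert of the group independently picks a uniform arm of the group and recommends it throughout the block.
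>
> Leftover arms get independent coins, and leftover experts copy expert 1 of the first group.

**Lemma 1.** *Against any master, the following hold.*

(a) *Given the current view and the hidden variables of finished blocks, the current states are independent and have their initial law. The master's gains are independent coins.*

(b) *Given the view of the whole game, the hidden variables of different blocks are independent. The law for each block depends only on the pulls and losses seen in it.*

*Proof.* For (a) we induct on the trials. It suffices to show that when an arm is pulled, its gain $y$ is a coin and its new counter $c'$ is uniform and independent of $y$, for either value of $f$. This is clear for $f=-1$, so let $f=1$.

The event $\{y=1-d,\ c'=x\}$ arises from $c=1$ if $x\le d$, and from $c=x-d+1$ otherwise. Either way it has probability $1/(dM)$.

For $x\le M-d$, the event $\{y=1,\ c'=x\}$ arises from $c=x+1$ and has probability $(d-1)/(dM)$. The top $d$ values of $x$ arise from the top $d-1$ values of $c$. Conditioned on those, each of the $d-2$ inner values of $x$ has probability $(1-\frac1d)/(d-1)=\frac1d$. By symmetry so do the two outer values. Hence these events also have probability $(d-1)/(dM)$.

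For (b), the block boundaries are determined by the view. The probability of a complete history is a function of the view times one factor for each block. □

### 3.2 One Block

Consider a block, and let $\tau$ be its length. For each arm $j$ of the group, let $N_j$ be the number of pulls and $S_j$ the sum of the observed gains in the block. Let
$$H_j:=f_jS_j+2c_j-(M+1).$$
The *excess* $X_j$ is the sum of $y_j-\xi$ over all trials of the block, whether or not $j$ is pulled.

Put $\pi_{jl}=\mathbf 1[j=l]-1/h$ if $h\ge2$, and $\pi_{11}=1$ if $h=1$. Write $\pi=\pi_{jj}$ and $\alpha=\frac1h\sum_j\pi_{jl}^2$, so that $\pi^2/\alpha=\max\{h-1,1\}$. At the end of the block define
$$D_j=\sum_l\pi_{jl}H_l,\qquad \bar D_j=\rho\sum_l\pi_{jl}S_l,\qquad A_j=\sum_l\pi_{jl}^2N_l .$$

**Lemma 2.** *Condition on the view at the start of the block, the group's earlier hidden variables, and the advice for the block. Then $\mathbb EX_j=\mathbb ED_j=0$, and $\bar D_j$ is the mean of $D_j$ given the view at the end of the block. Moreover,*
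$$\mathbb E[X_jD_j]\ge\big(\pi(1+\rho)(d-1)-3d^3/M\big)\,\mathbb E\tau, \tag{1}$$
$$\mathbb ED_j^2\le(d-1+4d^3/M)\,\mathbb EA_j+M^2,\qquad \mathbb E\bar D_j^2=\rho^2(d-1)\,\mathbb EA_j. \tag{2}$$

*Proof.* A pull of an unforced arm $l$ changes $H_l$ by $-\xi$, for either flag. A forced pull with gain $y$ moves the counter by $-y/2$ on average, so the change in $H_l$ again has mean zero. Thus $H_l$ is a martingale with respect to the *complete* history. Its steps have size at most $2d$.

The initial values of the $H_l$ are independent, have mean zero, and are at most $M$ in size. Given the view, an arm is forced with probability at most $d/M$. At most one $H_l$ moves in a trial. This gives $\mathbb ED_j=0$ and the first part of (2). The claims about $\mathbb EX_j$ and $\bar D_j$ follow from Lemma 1(a).

For (1), take one trial of the block and put $e=y_j-\xi$. By the martingale property, in $\mathbb E[eD_j]$ we may replace $D_j$ by its value just after this trial. The step made in the trial contributes at least $-2d^3/M$, since $|e|\le d$ and $e=0$ unless $j$ is forced.

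Now condition on the view before the trial. Then $e$ has mean zero and is independent of $H_l$ for $l\ne j$. It vanishes when $f_j=-1$, so $\mathbb E[ef_jS_j]=0$. Therefore
$$\mathbb E[eH_j]=2\,\mathbb E[ec_j]=\frac{1+\rho}{M}\Big(\sum_{c=M-d+2}^Mc-(d-1)\Big)=(1+\rho)(d-1)\Big(1-\frac d{2M}\Big).$$
Multiplying by $\pi$ and summing over the trials proves (1). □

The point of the lemma is that the covariance (1) grows in every trial, while the variances (2) grow only with the pulls. For $\rho=1$ it shows the doubling mentioned in the introduction.

### 3.3 Continuous Experts

We first explain informally how Lemma 2 is used. Take a single group with $h=K$ and $\rho=1$, and treat the experts as a continuous mass as in [ALW06]. In each block, split the mass evenly among the arms. Afterwards multiply the part on arm $j$ by $1+sD_j$, for a small number $s$. This preserves the total mass.

By (1), the reweighted mass gains about $2s\pi(d-1)$ per trial. By (2), the logarithm of its density grows by about $s^2\alpha(d-1)/2$ per trial. With $n$ experts we can afford a density of $n$. Solving for $s$ gives a total gain of $2\sqrt{2(K-1)(d-1)T\ln n}$.

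When $K$ is large, the master can interfere once it has narrowed the mass down to fewer than $K$ experts. We therefore choose $\rho$ so that only $\ln(n/K)$ of the log-density is visible. The remaining $\ln K$ is hidden in the flags.

Now we fix the parameters. Let $\varepsilon\in(0,\frac1{10})$ and $x=\ln(n/K)/\ln n$.

- Set $\rho=0$ if $x<\varepsilon$, $\rho=1$ if $x>1-\varepsilon$, and $\rho=\sqrt x$ otherwise.
- If $\rho=0$, set $h=m=1$ and $C=K$.
- If $\rho>0$, set $h=K$ when $K\le\varepsilon^{-2}$ and $h=\lceil1/\varepsilon\rceil$ otherwise. Then set $C=\lfloor K/h\rfloor$ and $m=\lfloor n/C\rfloor\ge n/K$.
- Set $M=\lceil4d^3/\varepsilon^2\rceil$ and $L=\lceil3M^2/(\alpha\varepsilon^2)\rceil$.

In all cases $h,M,L$ are bounded in terms of $d$ and $\varepsilon$, and
$$C\pi^2/\alpha\ge(1-3\varepsilon)(K-1),\qquad \rho\ge\sqrt x-\sqrt\varepsilon. \tag{3}$$

**Lemma 3.** *There is an absolute constant $c_0$ with the following property. Fix $d$ and $\varepsilon$, and let $n\to\infty$ and $T/(K\ln n)\to\infty$. Against any master, with probability $1-o(1)$ some expert has total gain at least $(1-c_0\sqrt\varepsilon)\,\Phi\sqrt{(d-1)T}$.*

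The proof is in the appendix.

### 3.4 The Lower Bounds

Fix $d$ and a small $\varepsilon$. Let $Y$ be the largest absolute value reached by the cumulative gain of expert 1. This gain is a sum of coins plus an excess. The excess is a martingale at the ends of blocks, and within a block it changes by at most $d\tau\le dCL$. Doob's inequality gives $\mathbb EY=O(\sqrt{KT})=o(\Phi\sqrt T)$.

For Theorem 1(b) take $d=2$. The master's expected gain is zero, so its expected regret is half the expected gain of the best expert. That gain is always at least $-Y$, and Lemma 3 bounds it with probability $1-o(1)$. Letting $\varepsilon\to0$ gives $R\ge(1-o(1))\Phi\sqrt T/2$.

For Theorem 1(a), put $\Gamma_0=(1-c_0\sqrt\varepsilon)\Phi\sqrt{(d-1)dk}$ and $T=dk+\lfloor\Gamma_0\rfloor-1$. Run `HiddenCounters` until every expert has loss at least $k$ or until trial $T$. Call this time $\sigma$, and use zero losses afterwards. This obeys the $k$-mistake rule.

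We couple this game with the one that is never stopped. With probability $1-o(1)$, the expert of Lemma 3 has loss less than $k$ at time $T$, and then $\sigma=T$. In every case $\sigma\ge dk-Y$. The master's losses in the unstopped game are independent with mean $1/d$, so their partial sums deviate from $t/d$ by an expected maximum of $O(\sqrt T)$. Hence
$$\mathbb EL_M\ge\frac{\mathbb E\sigma}d-O(\sqrt T)\ge k+\big(1-c_0\sqrt\varepsilon-o(1)\big)\sqrt{1-1/d}\;\Phi\sqrt k .$$
Letting $\varepsilon\to0$ and $d\to\infty$ completes the lower bounds.

## 4 An Optimal Prediction Strategy

For each $T$ the game is finite. By the minimax theorem it suffices to find a good master against each fixed randomized adversary. We follow the information-theoretic method of [RVR16], with a modified potential as in [LS19]. The additional difficulty is that the best expert depends on the master's own draws. We handle it with a second budget. Combining the two budgets produces divergences of Hellinger type, which also govern the high-probability bounds of [FRSS22].

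### 4.1 Two Budgets

Let $i^*$ be the best expert at the end of the game, with ties broken by index. In a given trial we condition on the view, including the current advice, and use the following notation:

- $p$ is the law of the master's arm $a$;
- $w_i=\Pr(i^*=i)$, and $w'_i$ is the same probability once $(a,z_a)$ is known;
- $b$ is the advice of $i^*$, and $q_j=\Pr(b=j)$;
- $x_j=\mathbb Ez_j$ and $x'_j=\mathbb E[z_j\mid b=j]$, with $x'_j=x_j$ if $q_j=0$.

The arm $a$ is independent of $z$, but it need not be independent of $b$.

Fix $\varepsilon\in(0,\frac1{10})$ and rates $0<\eta\le\theta\le\eta'$, and put $\kappa=2/(\varepsilon^3K)$. Let $\varphi(w)=w\ln w$. Let $\varphi_\kappa$ equal $\varphi$ on $[0,\kappa]$ and follow the tangent beyond $\kappa$. Define
$$F=\frac{\varphi}{\eta'}+\Big(\frac1\eta-\frac1{\eta'}\Big)\varphi_\kappa,\qquad I=\mathbb E\sum_iF(w'_i)-\sum_iF(w_i).$$
Let $J$ be the mutual information between $a$ and $(b,z)$.

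**Lemma 4.** *Summing over the trials,*
$$\sum\mathbb EI\le\frac{\ln n}{\eta'}+\Big(\frac1\eta-\frac1{\eta'}\Big)\ln(e\kappa n),\qquad\sum\mathbb EJ\le\ln n .$$

*Proof.* The weights form a martingale, and $F$ is convex with $F(0)=0$. So the first sum is at most $F(1)-nF(1/n)$, which gives the first bound.

Let $V_t$ be the view and $U_t$ the complete history just before the pull $a_t$, the latter including $z_t$. Given $V_t$, the pull is independent of $U_t$. Writing $\mathsf I$ for mutual information and $\mathsf H$ for entropy,
$$\mathbb EJ\le\mathsf I(a_t;i^*,U_t\mid V_t)=\mathsf I(a_t;i^*\mid U_t)\le\mathsf H(i^*\mid U_t)-\mathsf H(i^*\mid U_{t+1}).$$
These terms telescope. □

A *test* for arm $j$ is a function $G_j(b,z_j)$ together with two rates $\eta_j,\theta_j$. With $b^\circ$ an independent copy of $b$, its *worth* is
$$\Psi_j=\mathbb E\,\frac{1-e^{-\theta_jG_j(b,z_j)}}{\theta_j}-\mathbb E\,\frac{e^{\eta_jG_j(b^\circ,z_j)}-1}{\eta_j}.$$
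A test is *narrow* if $G_j$ vanishes for $b\ne j$ and $e^{\eta_jG_j}\le1/\varepsilon$. It is *admissible* if $\theta_j\ge\theta$ and one of the following holds:

- $\eta_j=\eta'$;
- $\eta_j=\eta$, the test is narrow, and $q_j\le\varepsilon\kappa$.

**Lemma 5.** *For admissible tests, $\sum_jp_j\Psi_j\le I+J/\theta$.*

*Proof.* We use $\mu u\le\mathrm{kl}(\mu,\nu)+\nu(e^u-1)$, where $\mathrm{kl}(\mu,\nu)=\mu\ln(\mu/\nu)-\mu+\nu\ge0$. Take $\mu=\Pr(a=j,b,z)$, $\nu=p_j\Pr(b,z)$ and $u=-\theta_jG_j$. Dividing by $\theta_j$ and summing gives
$$-\mathbb EG_a(b,z_a)\le\frac J\theta+\sum_jp_j\,\mathbb E\,\frac{e^{-\theta_jG_j(b,z_j)}-1}{\theta_j}. \tag{4}$$

Next let $\Delta$ be the Bregman divergence of $F$. For $a=j$ and $G=G_j(b_i,z_j)$ we claim that
$$w'_iG\le\Delta(w'_i,w_i)+w_i(e^{\eta_jG}-1)/\eta_j .$$
If $\eta_j=\eta'$, this follows from $\Delta\ge\mathrm{kl}/\eta'$. In the other case it is trivial for $b_i\ne j$. For $b_i=j$, both $w_i$ and $w_ie^{\eta G}$ lie in $[0,\kappa]$, where $F=\varphi/\eta$. So the concave function $w'\mapsto w'G-\Delta(w',w_i)$ is stationary at $w_ie^{\eta G}$. Its value there is $w_i(e^{\eta G}-1)/\eta$, which proves the claim.

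Sum the claim over $i$, take expectations, and add (4). □

The next lemma supplies good tests. Put $v(\lambda)=\min\{\lambda,\frac14\}$. For $0<r<1$ let
$$\delta_r(\mu,\nu)=\frac{r\mu+(1-r)\nu-\mu^r\nu^{1-r}}{r(1-r)}\ge0 .$$
We use Gilardoni's form of Pinsker's inequality [Gil10]: for probability vectors $P$ and $Q$, we have $\sum_y\delta_r(P_y,Q_y)\ge\frac12\|P-Q\|_1^2$.

**Lemma 6.** *If $\eta_j\le\theta_j$ and $x'_j<\lambda<x_j$, then the supremum of $\Psi_j$ over narrow tests is at least*
$$(1-\varepsilon)^2\,\frac{2q_j(x_j-\lambda)(\lambda-x'_j)}{(\eta_j+\theta_j)\,v(\lambda)} .$$

*Proof.* Let $\tilde z$ be obtained from $z_j$ by changing a $1$ to $0$ with probability $\varepsilon$. The worth is concave in $G_j$. So averaging a narrow test of $\tilde z$ over this noise gives a narrow test of $z_j$ that is at least as good.

Let $P$ be the law of $\tilde z$ given $b=j$, and $Q$ its unconditional law. Choose $e^{(\eta_j+\theta_j)G_j(j,y)}=P_y/Q_y\le1/\varepsilon$, taking a limit if $P_1=0$. With $r=\eta_j/(\eta_j+\theta_j)\le\frac12$, the worth is $q_j\delta/(\eta_j+\theta_j)$, where $\delta=\sum_y\delta_r(P_y,Q_y)$.

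Put $\tilde\lambda=(1-\varepsilon)\lambda$. It remains to show that
$$2(Q_1-\tilde\lambda)(\tilde\lambda-P_1)\le v(\tilde\lambda)\,\delta .$$
The left side is at most $\frac12(Q_1-P_1)^2$, which is at most $\delta/4$ by Gilardoni's inequality.

It is also at most $2\tilde\lambda(\sqrt{Q_1}-\sqrt{P_1})^2=\tilde\lambda\,\delta_{1/2}(P_1,Q_1)$, since the difference is $2(\tilde\lambda-\sqrt{P_1Q_1})^2$. For $\mu<\nu$,
$$\delta_r(\mu,\nu)=\int_\mu^\nu\frac{u-\mu}u\Big(\frac\nu u\Big)^{1-r}du$$
is decreasing in $r$. Hence $\delta_{1/2}(P_1,Q_1)\le\delta$, and the left side is at most $\tilde\lambda\delta$. □

### 4.2 The Master

The master weights arms inversely to their gaps, a rule that goes back to [AL99] and was adapted to small losses in [FK21]. Put $\gamma=(\eta+\theta)/2$. We distinguish two cases.

- *Few arms* ($K\le1/\varepsilon$). Take $\eta=\theta=\eta'\le\varepsilon^2/2$, $\gamma_j=\gamma$ and $\tilde K=K-1$.
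- *Many arms* ($K>1/\varepsilon$). Take $\eta'=\theta/\varepsilon$, $\gamma_j=\gamma(1+\varepsilon Kq_j)$ and $\tilde K=(1+\varepsilon)K$.

> **Algorithm 2** `TwoBudgets`
>
> If some $x_j=0$, pull that arm. Otherwise draw $a$ from
> $$p_j=\frac{\gamma_j\,v(\lambda)}{x_j-\lambda},$$
> where $\lambda\in(0,\min_jx_j)$ is the unique value with $\sum_jp_j=1$.

Since $q$ depends on the master's own strategy, we define that strategy by backward induction. The law of the hidden past given the view does not depend on the master, and so neither do the $x_j$. Once the later trials are specified, the law of $b$ given the view and $a=j$ is determined for each $j$. Thus $q$ is a linear function of $p$. The rule makes $p$ a continuous function of $q$, and Brouwer's theorem provides a consistent choice.

**Lemma 7.** *In every trial,*
$$\mathbb E[z_a-z_b]\le\tilde K\gamma\min\{\mathbb Ez_a,\tfrac14\}+(1-\varepsilon)^{-4}(I+J/\theta).$$

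*Proof.* This is clear if some $x_j=0$. Otherwise write $v=v(\lambda)\le\min\{\mathbb Ez_a,\frac14\}$. By the choice of $p$,
$$\mathbb E[z_a-z_b]=v\sum_j\gamma_j+\sum_jq_j(\lambda-x'_j). \tag{5}$$
Let $\Psi_j^*\ge0$ be the supremum of the worths of admissible tests for arm $j$.

*Many arms.* Use the rates $(\eta,\theta)$ if $q_j\le\varepsilon\kappa$, and $(\eta',\eta')$ otherwise. In the second case $\gamma_j\ge2\gamma/\varepsilon\ge\eta'$, so in both cases $\eta_j+\theta_j\le2\gamma_j$. Then $p_j\Psi_j^*\ge(1-\varepsilon)^2q_j(\lambda-x'_j)$, by Lemma 6 if $x_j'<\lambda$ and trivially otherwise. Since $\sum_j\gamma_j=\tilde K\gamma$, the claim follows from (5) and Lemma 5.

*Few arms.* As $\sum_j(2q_j-p_j)=1$, it suffices to show for each $j$ that
$$p_j\Psi_j^*\ge(1-\varepsilon)^4\big[q_j(\lambda-x'_j)+\gamma v(2q_j-p_j)\big]. \tag{6}$$
We may assume that the bracket is positive. Drop the index $j$ and put $g=x-\lambda=\gamma v/p$.

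Suppose $g\ge\varepsilon v$, and let $\lambda'=\lambda+2\gamma v$. The bracket is at most $q(\lambda'-x')$. Also $x-\lambda'\ge(1-\varepsilon)g$ and $v(\lambda')\le(1+\varepsilon)v$. So Lemma 6 applied at $\lambda'$ gives (6).

Suppose $g<\varepsilon v$, and let $u=x-x'$. Since $p(2q-p)\le q^2$, the bracket is at most $qu-q(1-q)g$. In particular $u>0$. Use the test
$$G=-t\,(\mathbf 1[b=j]-q)(z_j-x),\qquad t=\frac{1-\varepsilon}{(1+\varepsilon)^2p}.$$
Then $|\gamma G|\le\gamma t\le\varepsilon$.

Evaluated at $b^\circ$, this test has mean $0$ and second moment $t^2q(1-q)x(1-x)$. Evaluated at $b$, it has mean $tqu$, and its second moment differs from the previous one by at most $t^2qu$. We have $x(1-x)\le v+g\le(1+\varepsilon)v$, and $e^y\le1+y+(1+\varepsilon)y^2/2$ for $|y|\le\varepsilon$. Therefore
$$p\Psi\ge pt\big[(1-\varepsilon)qu-(1+\varepsilon)^2\gamma t\,q(1-q)v\big]=pt(1-\varepsilon)\big[qu-q(1-q)g\big],$$
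which implies (6). □

### 4.3 The Upper Bounds

Lemmas 4 and 7 give
$$\mathbb E[L_M-\min_iL_i]\le\tilde K\gamma\min\{\mathbb EL_M,T/4\}+(1-\varepsilon)^{-4}\Big(\frac{B_1}\eta+\frac{B_2}\theta\Big). \tag{7}$$
For few arms $B_1=B_2=\ln n$. For many arms $B_1=\ln(n/K)+\ln(2e/\varepsilon^3)$ and $B_2=(1+\varepsilon)\ln n$.

Let $W=k$ for part (a) of Theorem 1 and $W=T/4$ for part (b). Choose
$$\eta=\sqrt{2B_1/(\tilde KW)},\qquad\theta=\sqrt{2B_2/(\tilde KW)}.$$
Eventually $\eta\le\theta\le\varepsilon^2/2$, as required, and $\tilde K\gamma\to0$. Moreover
$$\tilde K\gamma W=\frac{B_1}\eta+\frac{B_2}\theta=\big(\tfrac12+O(\varepsilon)+o(1)\big)\Phi\sqrt W .$$
For (b) we substitute this in (7). For (a) we use $\min_iL_i\le k$ and solve (7) for $\mathbb EL_M$, which gives a bound that does not depend on $T$. Letting $\varepsilon\to0$ completes the proof of Theorem 1. □

For comparison, suppose the adversary must choose $i^*$ before the game. Then $a$ is independent of $(b,z)$, and the argument of [RVR16] applies with $p=q$. By Pinsker's inequality, the information gained about $i^*$ in a trial is at least $2\sum_jq_j^2(x_j-x'_j)^2/(1-q_j)$, where a term with $q_j=1$ counts as zero. The regret in that trial is $\sum_jq_j(x_j-x'_j)$. Cauchy–Schwarz then bounds the total regret by $\sqrt{(K-1)T\ln n/2}$. For $K=n^{o(1)}$ this is asymptotically half of $R(n,K,T)$.

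## 5 Conclusion

We have found the minimax regret of the bandit version of the $k$-mistake game, and of its fixed-horizon form, up to a factor $1+o(1)$. As in [ALW06], an essentially even split of the experts serves the adversary well. What is new under bandit feedback is that the master's own randomness is a second resource for the adversary, and the hidden counters extract all of it.

Several questions remain. Our adversary is efficient and needs no knowledge of the master's algorithm, but our master is obtained from the minimax theorem. We do not give an efficient master with the same constant. The theorem also leaves open the constant for bounded $n$ and the range $k=O(K\ln n)$. Finally, the counters use the fact that each arm has a signal of its own. It would be interesting to know the price of hindsight when the signals of different actions overlap.

## A Proof of Lemma 3

Implied constants may depend on $d$ and $\varepsilon$, but not on the master. Define
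$$N=\frac{(1+\varepsilon)T}C,\qquad\frac{s^2}2(d-1)\alpha N=(1-3\varepsilon)\ln n,\qquad\Gamma=(1-\varepsilon)s\pi(1+\rho)(d-1)T .$$
Then $s\to0$. By (3), $\Gamma\ge(1-c_1\sqrt\varepsilon)\Phi\sqrt{(d-1)T}$ for an absolute constant $c_1$.

The gain of an expert is its total excess plus the sum of its group's coins. The squares of these $C$ sums have total expectation $C(d-1)T=o(\Gamma^2)$. So it suffices to show that, with probability $1-o(1)$, some expert has total excess at least $\Gamma$.

Let $\mathcal V$ be the view of the whole game if $\rho<1$. If $\rho=1$, let $\mathcal V$ be the complete history, and read $\bar D_j$ as $D_j$ below.

**The reweighted law.** Fix a group. Let $\mathcal F_\beta$ consist of the view and the group's hidden variables through the end of its block $\beta$. For each expert $i$ of the group we define products $\Lambda_i$ and $\bar\Lambda_i$, both initially $1$.

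A block is *active* for $i$ if, at its start, the group has been pulled at most $N$ times and $\bar\Lambda_i\le\max\{1,m/\ln^2n\}$. An active block multiplies $\Lambda_i$ by $1+sD_{b_i}$ and $\bar\Lambda_i$ by $1+s\bar D_{b_i}$. For large $n$ these factors are positive, because $D_j=O(1)$. Also, only the first $B=\lfloor3N/L\rfloor$ blocks can be active. Note that $s^2B=O(\ln n)$.

By Lemma 2, $\Lambda_i$ is a martingale of mean one. By Lemma 1(b), its mean given $\mathcal V$ is $\bar\Lambda_i$. Let $\mathbb Q$ be the law under which $i$ is uniform among the $m$ experts and, given $i$, the history has density $\Lambda_i$ with respect to the true law $\mathbb P$.

We use the following consequence of Chebyshev's inequality. If each active block carries a variable $Y_\beta$ with $|Y_\beta|\le y$, then in $\mathbb Q$-probability
$$\sum_{\text{active}}Y_\beta=\sum_{\text{active}}\mathbb E\big[(1+sD_{b_i})Y_\beta\mid\mathcal F_{\beta-1}\big]+O(y\sqrt B). \tag{8}$$
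Here and below $\mathbb E$ refers to $\mathbb P$.

**Step 1: the total mass.** On $\mathcal V$, the density of $\mathbb Q$ is the final value of the martingale $Z=\sum_i\omega_i$, where $\omega_i=\bar\Lambda_i/m$. If $h=1$ then $\rho=0$ and $Z=1$.

Otherwise $m\ge n^\varepsilon$, so for large $n$ active experts have $\omega_i\le1/\ln^2n$. Let $W_j$ be the weight of the active experts on arm $j$ in a block, and $\bar W$ its average over the $h$ arms. Since $\sum_j\bar D_j=0$, the block changes $Z$ by $s\sum_j(W_j-\bar W)\bar D_j$. The experts pick their arms independently, so
$$\mathbb E\sum_j(W_j-\bar W)^2\le\mathbb E\sum_{\text{active }i}\omega_i^2\le\frac1{\ln^2n}. \tag{9}$$
Hence $\mathbb E(Z-1)^2=O(s^2B/\ln^2n)=o(1)$. So $\mathbb P$ and $\mathbb Q$ agree on $\mathcal V$ up to $o(1)$.

**Step 2: the master cannot aim at expert $i$.** Let $A$ be the sum of $A_{b_i}$ over the active blocks. We claim that in $\mathbb Q$-probability
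$$A\le(\alpha+o(1))N. \tag{10}$$
Active blocks contain at most $N+L$ pulls, so this is clear for $h=1$. For $h\ge2$ and a block $\beta$, put
$$\zeta_i=\mathbb E\Big[A_{b_i}-\alpha\sum_lN_l\ \Big|\ \mathcal F_{\beta-1}\Big]=\sum_l\mathbb E\big[N_l(\pi_{b_il}^2-\alpha)\mid\mathcal F_{\beta-1}\big].$$
For each $l$, the variables $\pi_{b_il}^2-\alpha$ are independent over $i$, with mean zero and variance at most one. Since $N_l\le L$, Bessel's inequality gives $\|\zeta\|_2\le hL$.

The vector $\zeta$ is a function of the view. By Cauchy–Schwarz and (9), the $\mathbb Q$-mean of $|\zeta_i|$ on the event that the block is active is
$$\mathbb E\sum_{\text{active }i}\omega_i|\zeta_i|\le hL/\ln n .$$
Now apply (8) to $Y_\beta=A_{b_i}-\alpha\sum_lN_l$. The sum is $O(B/\ln n+sB+\sqrt B)=o(N)$, which proves (10).

**Step 3: the densities.** For $u=O(s)$ we have $(1+u)\ln(1+u)=u+u^2/2+O(s^3)$. Apply (8) to
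$$Y_\beta=\ln(1+sD_{b_i})-\tfrac{s^2}2(d-1+4d^3/M)A_{b_i},$$
and use (2). The error terms $s^3B$ and $s\sqrt B$ are $o(\ln n)$. With (10) and the choices of $M$ and $L$, we get in $\mathbb Q$-probability
$$\ln\Lambda_i\le\tfrac{s^2}2(d-1)A+(2\varepsilon^2+o(1))\ln n. \tag{11}$$
When $\rho<1$, the same argument applies to $\ln(1+s\bar D_{b_i})$. In the expectations in (8) we may replace $D_{b_i}$ by its conditional mean $\bar D_{b_i}$. The equality in (2) then gives
$$\ln\bar\Lambda_i=\rho^2\tfrac{s^2}2(d-1)A+o(\ln n). \tag{12}$$

We draw two conclusions, each valid with $\mathbb Q$-probability $1-o(1)$.

First, $\bar\Lambda_i$ never exceeds its threshold. It stays constant once it does, so we need only check its final value.

- For $\rho=0$ it equals $1$.
- For $\rho=\sqrt x$, (10) and (12) give $\ln\bar\Lambda_i\le(1-3\varepsilon+o(1))x\ln n$.
- For $\rho=1$, (10) and (11) give $\ln\bar\Lambda_i\le(1-2\varepsilon)\ln n$, while $x>1-\varepsilon$.

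In the last two cases $\ln m\ge x\ln n$, so the threshold is not reached.

Second, $\Lambda_i/\bar\Lambda_i\le\Theta$, where $\Theta=1$ if $\rho=1$ and $\Theta=Cn^{-\varepsilon^2/2}$ otherwise. Indeed, for $\rho<1$, (10)–(12) give
$$\ln(\Lambda_i/\bar\Lambda_i)\le\big((1-\rho^2)(1-3\varepsilon)+2\varepsilon^2+o(1)\big)\ln n\le(1-x-\varepsilon^2+o(1))\ln n,$$
and $\ln C=(1-x)\ln n-O(1)$.

**Step 4: the excess.** Let $\chi$ be the coefficient of $\mathbb E\tau$ in (1), so that $\chi\ge(1-2\varepsilon^2)\pi(1+\rho)(d-1)$. Apply (8) to $Y_\beta=X_{b_i}-s\chi\tau$, which is $O(C)$. By Lemma 2 each expectation is at least $-O(s^2C)$. So the sum is at least
$$-O(s^2CB+C\sqrt B)=-O(s^2T+\sqrt{CT})=-o(sT).$$

Call the group *light* if it is pulled at most $N$ times in the whole game. If it is light and $\bar\Lambda_i$ never exceeds its threshold, then all its blocks are active and their lengths sum to $T$. Let $E$ be the event that expert $i$ has total excess at least $\Gamma$ and $\Lambda_i/\bar\Lambda_i\le\Theta$. We have shown that
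$$\mathbb Q(\text{light and not }E)=o(1). \tag{13}$$

**Step 5: back to the true law.** Say that the group *succeeds* if one of its experts has total excess at least $\Gamma$. Given $\mathcal V$ and $i$, the density of $\mathbb Q$ with respect to $\mathbb P$ is $\Lambda_i/\bar\Lambda_i$. Therefore
$$\mathbb Q(E\mid\mathcal V,i)\le\Theta\,\mathbb P(\text{success}\mid\mathcal V).$$
Call the group *exceptional* if it is light and $\mathbb P(\text{success}\mid\mathcal V)<1/(2\Theta)$. This event is determined by $\mathcal V$, and on it $E$ fails with conditional $\mathbb Q$-probability at least $\frac12$. By (13) it has $\mathbb Q$-probability $o(1)$. By Step 1 it also has $\mathbb P$-probability $o(1)$.

There are only $T$ pulls, so at least $\varepsilon C/2$ groups are light. By Markov's inequality, with probability $1-o(1)$ at least $\varepsilon C/4$ groups are light and not exceptional.

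If $\rho=1$, success is determined by $\mathcal V$, so each of these groups succeeds. If $\rho<1$, the groups are independent given $\mathcal V$, by Lemma 1(b). The conditional probability that all of them fail is then at most
$$\exp\big(-\varepsilon C/(8\Theta)\big)=\exp\big(-\varepsilon n^{\varepsilon^2/2}/8\big)=o(1).$$
This proves Lemma 3. □
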